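\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Gmf}{\Gamma^{\mathrm{mf}}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hyp}[1]{\par\medskip\noindent{\bf Hypothesis #1}\par\smallskip\noindent}

\begin{document}

\title[Epsilon-Nash Equilibria against Coalitions]{Epsilon-Nash Equilibria against Coalitions of Linear Size for Non-degenerate Mean Field Games on Finite Spaces}
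\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$-player games of mean-field type on a finite state space, with smooth coefficients, jump rates affine in the control and strongly concave rewards. Basna, Hilbert and Kolokoltsov derived a $\frac1N$-Nash equilibrium from the limiting game. We extend the guarantee from single players to coalitions with side payments. Given a mean field equilibrium with positive initial law and non-degenerate optimal control, we construct a symmetric profile, driven by the history of the empirical measure, against which no coalition of at most $m\le\theta_0N$ players gains more than $C\log(2+m^2/N)/N$ per member. Here $\theta_0>0$ is a small constant. Monotonicity, uniqueness and a short horizon are not required. For an interior control with a first order externality, and $m\ge C_0\sqrt N$, the uncorrected strategies allow a gain of order $m^2/N^2$. If the game is moreover separable and monotone, with its non-zero rates bounded below, then no profile improves on the order of our bound in this range.
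\end{abstract}

\maketitle

\section{Introduction}

In a game of mean-field type many agents interact through the empirical distribution of their states. One agent hardly moves this distribution, so she may treat it as given, and the strategies of the limiting game form an approximate Nash equilibrium of the finite game. The argument breaks down when a positive fraction of the agents act together. Such a group moves the distribution by a macroscopic amount and can usually move it to its own advantage. The purpose of this paper is to show that, under a non-degeneracy condition, a correction of the strategies which vanishes in equilibrium as $N\to\infty$ removes this advantage, and to determine the price of the correction.

Mean field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. For finite state spaces see Gomes, Mohr and Souza \cite{GMS}. Basna, Hilbert and Kolokoltsov \cite{BHK} obtained a $\frac1N$-Nash equilibrium for rates linear in the control and quadratic costs, see also \cite{BHK2}. Cecchin and Fischer \cite{CF} obtained the order $N^{-1/2}$ for Lipschitz data, and exact equilibria were analysed through the master equation in \cite{BC,CP}. All these results concern unilateral deviations. Joint deviations were introduced by Aumann \cite{Au} and studied for large games by Gradwohl and Reingold \cite{GR}. Closest to our question is the work of Cohen \cite{C1,C2} on a linear-quadratic diffusion game in which players use private information only. He shows that, when a shift of the population has a first order effect on the costs, a coalition of small mass $\theta$ gains an amount of order $\theta^2$ per member. The fraction which is protected at tolerance $\epsilon$ is then of order $\sqrt\epsilon$. We know of no earlier result for mean field games which, in the presence of such an effect, gives a vanishing error for coalitions of linear size.

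Let $\XX=\{1,\dots,k\}$, let $\Sigma\subset\RR^k$ be the set of probability vectors, and let $U\subset\RR^d$ be compact and convex. Player $i$ starts at a given state $x_i$, has state $X^i_t$ at time $t\in[0,T]$, and jumps from $x$ to $y\ne x$ at rate $\nu_{xy}(t,\mu_{t-},u^i_t)$. Here $u^i_t\in U$ is her control,
\[
 \mu_t=\frac1N\sum_{i=1}^Ne_{X^i_t},\qquad
 \nu_{xy}(t,p,u)=\alpha_{xy}(t,p)+\beta_{xy}(t,p)\cdot u\ \ge0\quad(p\in\Sigma,\ u\in U),
\]
and $e_1,\dots,e_k$ is the standard basis. A strategy is any predictable $U$-valued functional of the paths of all players and, if desired, of a public random signal drawn at time $0$. A profile $\Gamma=(u^1,\dots,u^N)$ gives player $i$ the payoff
\[
 V_i(\Gamma)=\E\Big[\int_0^TJ(t,X^i_t,\mu_t,u^i_t)\,dt+G(X^i_T,\mu_T)\Big],
\]
which she wishes to maximize.

\hyp{A}
The functions $\alpha,\beta,J,G$ are continuous, and differentiable in $(p,u)$ on a neighbourhood of $\Sigma\times U$. Their gradients are continuous, and Lipschitz in $(p,u)$ uniformly in $t$. For some $\gamma>0$ the function $J(t,x,p,u)+\gamma|u|^2$ is concave in $u\in U$.
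\medskip

Hypothesis A is in force throughout. It includes the rates $\nu_y(t,x,p)u_y$ and the rewards $\sum_lJ_{x,l}(t,p)u_l-|u|^2$ of \cite{BHK}. A \emph{mean field equilibrium} is a solution $(\rho,v,\hat u)$ of the HJB equation and the kinetic equation
\begin{equation}\label{mfg}
\begin{aligned}
 -\dot v_t(x)&=h(t,x,\rho_t,\hat u_t(x))=\max_{u\in U}h(t,x,\rho_t,u),& v_T&=G(\cdot,\rho_T),\\
 \dot\rho_t&=Q(t,\rho_t)^*\rho_t,& \rho_0&\in\Sigma .
\end{aligned}
\end{equation}
The star denotes transposition, $Q(t,p)$ is the $Q$-matrix with off-diagonal entries $\nu_{xy}(t,p,\hat u_t(x))$, and
\[
 h(t,x,p,u)=J(t,x,p,u)+\sum_{y\ne x}\nu_{xy}(t,p,u)\,(v_t(y)-v_t(x)).
\]
For existence results see \cite{GMS,CF}. We fix one solution, which need not be the only one. The maximizer $\hat u_t(x)$ is unique and hence continuous in $t$. The profile $u^i_t=\hat u_t(X^i_{t-})$ is denoted by $\Gmf$.

For a coalition $S\subset\{1,\dots,N\}$ let $V_S=|S|^{-1}\sum_{i\in S}V_i$. We judge a profile by
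\begin{align*}
 \Delta_m(\Gamma)&=\max_{1\le|S|\le m}\ \sup_{u^S}\ \big(V_S(\Gamma_{-S},u^S)-V_S(\Gamma)\big),\\
 R(\Gamma)&=\frac1N\sum_{i=1}^N\E\int_0^T|u^i_t-\hat u_t(X^i_t)|^2\,dt,
\end{align*}
where $u^S$ runs over all joint strategies of the members of $S$. Thus $\Delta_1$ is the usual Nash error, and $R$ measures the distance from the mean field equilibrium.

To describe the results, suppose that $|\mu_0-\rho_0|=O(N^{-1/2})$. The benchmark is the bound $\Delta_m(\Gmf)\le C(1/N+m^2/N^2)$. For $m=1$ it is the estimate of \cite{BHK}, and its second term is the analogue of Cohen's quadratic law. Our main result, Theorem \ref{main}, provides a corrected profile $\Gamma$ with
\begin{equation}\label{intro}
 \Delta_m(\Gamma)+R(\Gamma)\le\frac CN\log\Big(2+\frac{m^2}N\Big),\qquad 1\le m\le\theta_0N .
\end{equation}
So the $\frac1N$-Nash property extends to coalitions of $\theta_0N$ players at the cost of a factor $\log N$. This requires Hypothesis B below. It holds, for instance, if $\rho_0$ is positive, $\hat u$ is interior, and the control acts on the rates with constant rank.

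We also prove that \eqref{intro} is sharp for $m\ge C_0\sqrt N$. Let $\rho_0$ be positive, let $\hat u$ be interior, and let the first order externality be non-zero (Hypothesis C). Then $\Delta_m(\Gmf)\ge cm^2/N^2$, and \emph{every} profile satisfies $\Delta_m+R\ge cN^{-1}\log(m^2/N)$. If in addition the game is separable and monotone, with its non-zero rates bounded below (Hypothesis D), the last bound holds for $\Delta_m$ alone. All statements concern the average gain, evaluated at time $0$, of a coalition chosen at time $0$ with knowledge of the initial states. Subgame perfection is not claimed.

The correction works as follows. The players compare the observed numbers of jumps with the numbers predicted by the prescribed strategies. They compute the effect of the discrepancy on the payoffs and cancel it gradually over the remaining time. They never need to identify the deviators. Since they also react to pure noise, and have less and less time to do so, they pay a logarithmic factor. Reacting to an aggregate statistic is a classical device in repeated games, see Radner \cite{Ra} and Green and Porter \cite{GP}. Our estimates use a matrix form of Hardy's inequality and the log-determinant bound known from stochastic regression \cite{LW}. Orthogonality bounds on the influence of individual players appear in \cite{FLP,AS,SW}. We apply this idea simultaneously to disjoint coalitions and to dyadic time scales.

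The paper has five further sections. Section 2 describes the dynamics of the population and of a coalition under an arbitrary profile. Section 3 introduces the externality and expands the payoff of a coalition. The corrected strategies are constructed in Section 4 and estimated in Section 5. Section 6 contains the lower bounds and the main theorem.

\section{Jump Processes of the Population and of a Coalition}

Constants $C,c>0$, including those implied by $O(\cdot)$, depend only on the data, the fixed equilibrium and the constants in the hypotheses. They never depend on $N$, $m$, the coalition, the strategies, or the parameter $\eta$ of Section 4. For a process $f$ we write $\|f\|^2=\E\int_0^T|f_t|^2dt$. Left limits are omitted in $dt$-integrals. For a coalition $S$ we put $s=|S|$ and $\theta=s/N$.

Let $E$ be the set of ordered pairs $(x,y)$ with $x\ne y$. Let $n^i_t\in\RR^E$ count the jumps of player $i$, let $M^i$ be $n^i$ minus its compensator, and put
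\[
 M^S=\frac1N\sum_{i\in S}M^i,\qquad M=M^{\{1,\dots,N\}}.
\]
We use three standard facts on point processes, see \cite{Ja,Br}. First, bounded predictable intensities determine a unique law, under which no two jumps are simultaneous. Second, square integrable martingales of finite variation without common jumps are orthogonal. Hence, for bounded deterministic $g$,
\begin{equation}\label{iso}
 \E\Big(\int_0^tg_r\cdot dM^S_r\Big)^2\le\frac{Cs}{N^2}\int_0^t|g_r|^2dr,
\end{equation}
and such integrals are uncorrelated for disjoint coalitions. Third, suppose that another profile multiplies the intensity of each component $n^{i,xy}$ by $1+\vartheta^{i,xy}$, with $\vartheta$ bounded and predictable. Then its law has the density process
\begin{equation}\label{gir}
 dL_t=L_{t-}\sum_i\vartheta^i_t\cdot dM^i_t,\qquad L_0=1 .
\end{equation}

For an arbitrary profile set
\begin{gather*}
 z_t=\mu_t-\rho_t,\qquad b^i_t=u^i_t-\hat u_t(X^i_{t-}),\qquad
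 \bar b_t(x)=\frac1N\sum_i\mathbf 1_{\{X^i_{t-}=x\}}b^i_t,\\
 R_S=\frac1s\sum_{i\in S}\|b^i\|^2,\qquad \sigma^2=\frac1N+|z_0|^2+\|\bar b\|^2 .
\end{gather*}
Here $\bar b_t\in(\RR^d)^k$ and $\|\bar b\|^2\le R(\Gamma)$. Define linear maps $D:\RR^E\to\RR^k$ and $B(t,p):(\RR^d)^k\to\RR^E$ by
\[
 Dg=\sum_{(x,y)\in E}g_{xy}(e_y-e_x),\qquad (B(t,p)b)_{xy}=\beta_{xy}(t,p)\cdot b(x).
\]
Write $B_t=B(t,\rho_t)$, and let $A_t$ be the Jacobian matrix of $p\mapsto Q(t,p)^*p$ at $\rho_t$.

\begin{lemma}\label{pop}
For every profile, $\sup_t\E|z_t|^2\le C\sigma^2$ and
\begin{equation}\label{lin}
 dz_t=(A_tz_t+DB_t\bar b_t+\mathcal E_t)\,dt+D\,dM_t,\qquad \E\int_0^T|\mathcal E_t|\,dt\le C\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since the rates are affine in the control,
\[
 d\mu_t=\big(Q(t,\mu_t)^*\mu_t+DB(t,\mu_t)\bar b_t\big)dt+D\,dM_t .
\]
Subtract the kinetic equation. Gronwall's lemma and \eqref{iso} give the first claim. Taylor's formula gives \eqref{lin} with $|\mathcal E_t|\le C(|z_t|^2+|z_t||\bar b_t|)$.
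\end{proof}

Let $P_{r,t}$, $r\le t$, be the transition matrices generated by $Q(t,\rho_t)$, so that $\rho_t=P_{0,t}^*\rho_0$. For a coalition $S$ put
\[
 \mu^S_t=\frac1s\sum_{i\in S}e_{X^i_t},\quad \pi_S=\mu^S_0,\quad
 \xi^S_t=\mu^S_t-P_{0,t}^*\pi_S,\quad \zeta^S_t=\frac Ns\int_0^tP_{r,t}^*D\,dM^S_r .
\]

\begin{lemma}\label{coal}
For every profile and every $t$,
\[
 |\zeta^S_t|\le C,\qquad \E|\zeta^S_t|^2\le\frac Cs,\qquad \E|\xi^S_t-\zeta^S_t|^2\le C(\sigma^2+R_S).
\]
\end{lemma}

\begin{proof}
The rates of player $i$ differ from those of $Q(t,\rho_t)$ by $O(|z_t|+|b^i_t|)$. Therefore
\[
 d\mu^S_t=Q(t,\rho_t)^*\mu^S_t\,dt+O\Big(|z_t|+\frac1s\sum_{i\in S}|b^i_t|\Big)dt+\frac NsD\,dM^S_t .
\]
Variation of constants gives $|\xi^S_t-\zeta^S_t|\le C\int_0^t(|z_r|+s^{-1}\sum_{i\in S}|b^i_r|)\,dr$. This proves the third bound. It also proves the first, because $\xi^S$, $z$ and $b^i$ are bounded. The second follows from \eqref{iso}.
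\end{proof}

\section{Properties of the Linearized Evolution}

The instantaneous regret of a control $u\in U$ is
\[
 \reg(t,x,u)=h(t,x,\rho_t,\hat u_t(x))-h(t,x,\rho_t,u).
\]
Strong concavity gives $\reg(t,x,u)\ge\gamma|u-\hat u_t(x)|^2$. Hence
\begin{equation}\label{coerc}
 \Reg_S:=\frac1s\sum_{i\in S}\E\int_0^T\reg(t,X^i_t,u^i_t)\,dt\ \ge\ \gamma R_S .
\end{equation}
Let $c_t$ and $c^G$ be the $k\times k$ matrices whose rows with index $x$ are $\nabla_ph(t,x,\rho_t,\hat u_t(x))$ and $\nabla_pG(x,\rho_T)$. For two paths in $\RR^k$ write
\[
 \langle\xi,z\rangle=\int_0^T\xi_t^*c_tz_t\,dt+\xi_T^*c^Gz_T .
\]

\begin{definition}
Let the $k\times k$ matrices $q_t$ solve the adjoint equation
\[
 -\dot q_t=q_tA_t+P_{0,t}c_t,\qquad q_T=P_{0,T}c^G .
\]
The \emph{externality} of the equilibrium is the continuous family of linear maps
\[
 W_t=q_tDB_t:(\RR^d)^k\to\RR^k .
\]
\end{definition}

Row $x$ of $W_t$ is the first order effect of the controls used by the population at time $t$ on the payoff of a player who started at $x$. The next result makes this precise. The number $v_S=\pi_S^*(v_0+q_0z_0)$ which appears in it does not depend on the profile.

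\begin{proposition}\label{expand}
For every profile and every coalition,
\[
 V_S=v_S+\pi_S^*\,\E\int_0^TW_t\bar b_t\,dt-\Reg_S+\E\langle\xi^S,z\rangle+O\big(\sigma^2+\sigma\sqrt{R_S}\big).
\]
The same formula holds with $\zeta^S$ in place of $\xi^S$.
\end{proposition}

\begin{proof}
Dynkin's formula for $v_t(X^i_t)$ and \eqref{mfg} give
\begin{equation}\label{dynkin}
\begin{split}
 V_i={}&v_0(x_i)-\E\int_0^T\reg(t,X^i_t,u^i_t)\,dt+\E\big[G(X^i_T,\mu_T)-G(X^i_T,\rho_T)\big]\\
 &+\E\int_0^T\big(h(t,X^i_t,\mu_t,u^i_t)-h(t,X^i_t,\rho_t,u^i_t)\big)dt .
\end{split}
\end{equation}
The last integrand is $(c_tz_t)(X^i_t)+O(|z_t|^2+|z_t||b^i_t|)$. The terminal difference is $(c^Gz_T)(X^i_T)+O(|z_T|^2)$. Averaging over $S$ and using Lemma \ref{pop}, we get
\[
 V_S=\pi_S^*v_0-\Reg_S+\E\langle\mu^S,z\rangle+O\big(\sigma^2+\sigma\sqrt{R_S}\big).
\]
Now $d(q_tz_t)=-P_{0,t}c_tz_t\,dt+q_t(dz_t-A_tz_t\,dt)$, so
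\[
 \langle\mu^S-\xi^S,z\rangle=\pi_S^*\Big(q_0z_0+\int_0^Tq_t\,(dz_t-A_tz_t\,dt)\Big).
\]
Insert \eqref{lin} and take expectations to obtain the formula. The last assertion follows from Lemma \ref{coal} and the Cauchy--Schwarz inequality.
\end{proof}

\section{A Compensating Feedback Control}

The population must be able to undo any deviation that is cheap for a coalition. This is the content of the next assumption.

\hyp{B}
All components of $\rho_0$ are positive. There are $\kappa>0$ and linear subspaces $F_x\subset\RR^d$, $x\in\XX$, such that for all $t$ and $x$:
\begin{itemize}
\item[(B1)] $\hat u_t(x)+w\in U$ whenever $w\in F_x$ and $|w|\le\kappa$;
\item[(B2)] $\reg(t,x,u)\ge\kappa\dist(u-\hat u_t(x),F_x)$ for all $u\in U$;
\item[(B3)] the rank of $B_t$ restricted to $F=F_1\times\dots\times F_k$ does not depend on $t$.
\end{itemize}

\begin{remark}
If $\hat u$ takes values in the interior of $U$, then (B1) and (B2) hold with $F_x=\RR^d$. For the rates of \cite{BHK}, (B3) then says that each $\nu_y(t,x,\rho_t)$ vanishes either for all $t$ or for none. Boundary controls are allowed as well. Let $U$ be a box, and let each coordinate of $\hat u_t(x)$ either stay inside its interval, or stay at an endpoint with the corresponding partial derivative of $h$ never zero. Then (B1) and (B2) hold with $F_x$ spanned by the coordinates of the first kind.
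\end{remark}

By (B1) the gradient $\nabla_uh(t,x,\rho_t,\hat u_t(x))$ is orthogonal to $F_x$. Consequently
\begin{equation}\label{quad}
 \reg(t,x,u)\le C|u-\hat u_t(x)|^2\qquad\text{if }u\in U,\ u-\hat u_t(x)\in F_x .
\end{equation}
Let $B_t^+:\RR^E\to F$ be the Moore--Penrose inverse of $B_t|_F$. It is continuous in $t$ by (B3), and $\Pi_t=B_tB_t^+$ is the orthogonal projection onto $B_tF$. For $\eta>0$ put
\[
 K_t=q_tD\Pi_t=W_tB_t^+,\qquad \Lambda_t=\eta\,\Id+\int_t^TK_rK_r^*\,dr,\qquad
 \ell=1+\log\det(\Lambda_0/\eta).
\]
Note that $1\le\ell\le C\log(2+1/\eta)$ and $\rho_t(x)\ge\rho_0(x)e^{-CT}$.

\begin{definition}
The profile $\Gamma^\eta$ is $u^i_t=\hat u_t(X^i_{t-})+a_t(X^i_{t-})$. Here $a_t(x)$ is the radial projection of $a^0_t(x)\in F_x$ onto the closed ball of radius $\kappa$, and
\begin{align*}
 a^0_t(x)&=(B_t^+\varphi_t)(x)/\rho_t(x),\qquad \varphi_t=-K_t^*Y_{t-},\qquad
 Y_t=\int_0^t\Lambda_r^{-1}K_r\,d\mathcal I_r,\\
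 \mathcal I^{xy}_t&=\frac1N\sum_in^{i,xy}_t-\int_0^t\mu_r(x)\,\nu_{xy}\big(r,\mu_r,\hat u_r(x)+a_r(x)\big)\,dr .
\end{align*}
\end{definition}

Between jumps, $Y$ solves an ordinary differential equation with Lipschitz right hand side. Its jumps are determined by those of $\mu$. Thus $Y_t\in\RR^k$ is a well defined functional of the history of the empirical measure, whatever the players actually do. The profile is admissible by (B1).

For a coalition $S$ and a square integrable $\RR^E$-valued $f$ we write
\[
 Y^S_t=\int_0^t\Lambda_r^{-1}K_r\,dM^S_r,\qquad Y^f_t=\int_0^t\Lambda_r^{-1}K_rf_r\,dr .
\]
The reaction to a drift is bounded uniformly in $\eta$, and the reaction to noise grows only logarithmically.

\begin{lemma}\label{hardy}
For every $\eta>0$ we have:
\begin{itemize}
\item[i)] $\int_0^T|K_t^*Y^f_t|^2dt\le4\int_0^T|f_t|^2dt$ and $\eta|Y^f_T|^2\le\int_0^T|f_t|^2dt$;
\item[ii)] $\|K^*Y^S\|^2\le Cs\ell/N^2$ under every profile.
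\end{itemize}
\end{lemma}

\begin{proof}
i) Differentiating $(Y^f_t)^*\Lambda_tY^f_t$ and using $\Lambda_T=\eta\,\Id$, we find
\[
 \eta|Y^f_T|^2+\int_0^T|K_t^*Y^f_t|^2dt=2\int_0^TK_t^*Y^f_t\cdot f_t\,dt .
\]
The first bound follows by the Cauchy--Schwarz inequality. The second follows from $2K^*Y^f\cdot f\le|K^*Y^f|^2+|f|^2$.

ii) We have $\frac d{dt}\Lambda_t^{-1}=\Lambda_t^{-1}K_tK_t^*\Lambda_t^{-1}$. Hence \eqref{iso} gives, for $g\in\RR^k$,
\[
 \E(g\cdot Y^S_t)^2\le\frac{Cs}{N^2}\int_0^t|K_r^*\Lambda_r^{-1}g|^2dr\le\frac{Cs}{N^2}\,g^*\Lambda_t^{-1}g .
\]
Sum over the columns $g$ of $K_t$, use $\operatorname{tr}(K_t^*\Lambda_t^{-1}K_t)=-\frac d{dt}\log\det\Lambda_t$, and integrate over $[0,T]$.
\end{proof}

\section{Estimates for the $N$-player Approximation}

In this section Hypothesis B holds, the players outside $S$ follow $\Gamma^\eta$, and the members of $S$ use arbitrary strategies. Expectations and compensators refer to the resulting law. Put $\delta^i_t=b^i_t-a_t(X^i_{t-})$, which vanishes for $i\notin S$. Define $\bar\delta$ from the $\delta^i$ as $\bar b$ was defined from the $b^i$. Then
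\begin{equation}\label{innov}
 \bar b_t(x)=\mu_{t-}(x)a_t(x)+\bar\delta_t(x),\qquad d\mathcal I_t=dM_t+f_t\,dt,\qquad f_t:=B(t,\mu_t)\bar\delta_t .
\end{equation}
In particular $Y=Y^S+Y^{S^c}+Y^f$. We abbreviate
\[
 \epsilon=|z_0|^2+\frac\ell N .
\]

\begin{proposition}\label{size}
There is $\theta_0>0$, independent of $\eta$, such that for $\theta\le\theta_0$
\[
 \|\bar\delta\|^2\le C\theta^2(R_S+\epsilon),\qquad \sigma^2+\|\varphi\|^2\le C(\epsilon+\theta^2R_S).
\]
Moreover $B_t\bar b_t=\varphi_t+f_t+\mathcal E'_t$, where $\E\int_0^T|\mathcal E'_t|\,dt\le C(\epsilon+\theta^2R_S)$.
\end{proposition}

\begin{proof}
We have $|a_t|\le|a^0_t|\le C|\varphi_t|$. Lemma \ref{hardy} and the definition of $\bar\delta$ give
\begin{equation}\label{loop}
 \|\varphi\|\le C\sqrt{\ell/N}+C\|\bar\delta\|,\qquad \|\bar\delta\|\le\theta\big(\sqrt{R_S}+C\|\varphi\|\big).
\end{equation}
All terms are finite because $\bar\delta$ is bounded. For small $\theta$ we may absorb $\|\varphi\|$. Together with $|\bar b_t|\le|a_t|+|\bar\delta_t|$ this proves the two bounds.

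The vector $\varphi_t$ lies in the range of $\Pi_t$. Hence $B_t$ maps $(\rho_t(x)a^0_t(x))_{x\in\XX}$ to $\varphi_t$. Also $|a_t(x)-a^0_t(x)|\le|a^0_t(x)|^2/\kappa$. Now \eqref{innov} yields
\[
 |\mathcal E'_t|\le C\big(|z_t||\varphi_t|+|\varphi_t|^2+|z_t||\bar\delta_t|\big)
\]
for almost all $t$, and the last claim follows from Lemma \ref{pop}.
\end{proof}

A direct use of the Cauchy--Schwarz inequality on $\E\langle\zeta^S,z\rangle$ would leave an error of order at least $(sN)^{-1/2}$, which is too large. We use instead that most of the noise in $z$ is orthogonal to $\zeta^S$.

\begin{proposition}\label{cov}
For $\theta\le\theta_0$,
\[
 V_S=v_S+\pi_S^*\,\E\int_0^TW_t\bar b_t\,dt-\Reg_S+O\big(\epsilon+\sqrt{\epsilon R_S}+\theta R_S\big).
\]
\end{proposition}

\begin{proof}
By Propositions \ref{expand} and \ref{size} it suffices to bound the matrix $\E[\zeta^S_tz_t^*]$ by the stated error, uniformly in $t\in[0,T]$. Let $\Phi_{t,r}$ be the propagator of $A_t$. By \eqref{lin} and Proposition \ref{size},
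\[
 z_t=\Phi_{t,0}z_0+Z^{S^c}_t+Z^S_t+\int_0^t\Phi_{t,r}D(f_r-K_r^*Y^f_r)\,dr+\int_0^t\Phi_{t,r}(\mathcal E_r+D\mathcal E'_r)\,dr,
\]
where $Z^S_t=\int_0^t\Phi_{t,r}D(dM^S_r-K_r^*Y^S_r\,dr)$, and likewise for $S^c$. We treat the five terms in turn, using Lemma \ref{coal}.

The first term is deterministic and $\E\zeta^S_t=0$. By Fubini's theorem the second is the integral of a bounded deterministic kernel against $M^{S^c}$. Neither of them contributes.

By \eqref{iso} and Lemma \ref{hardy} ii), $\E|Z^S_t|^2\le Cs\ell/N^2$. Since $\E|\zeta^S_t|^2\le C/s$, the third term contributes at most $C\sqrt\ell/N\le C\epsilon$.

By Lemma \ref{hardy} i) the fourth contributes at most
\[
 Cs^{-1/2}\|\bar\delta\|\le C\theta s^{-1/2}\big(\sqrt{R_S}+\sqrt\epsilon\big)\le C\big(\sqrt{\epsilon R_S}+\epsilon\big),
\]
because $\theta s^{-1/2}\le N^{-1/2}\le\sqrt\epsilon$.

Finally $\zeta^S_t$ is bounded, so the fifth contributes at most $C(\epsilon+\theta^2R_S)$.
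\end{proof}

\begin{remark}\label{mfrem}
Propositions \ref{size} and \ref{cov} also hold when the players outside $S$ follow $\Gmf$, with $\ell=1$ and without Hypothesis B. The proofs apply with $K$, $a$ and $\varphi$ equal to zero.
\end{remark}

The last estimate shows that the correction cancels the externality.

\begin{proposition}\label{cancel}
If $\theta\le\theta_0$ and $\eta\le N/s^2$, then
\[
 \Big|\E\int_0^TW_t\bar b_t\,dt\Big|\le C\big(\epsilon+\sqrt{\epsilon R_S}+\theta\Reg_S\big).
\]
\end{proposition}

\begin{proof}
By Proposition \ref{size} and $\Pi_t\varphi_t=\varphi_t$,
\begin{equation}\label{split}
 W_t\bar b_t=K_t(\varphi_t+f_t)+q_tD(\Id-\Pi_t)f_t+q_tD\mathcal E'_t .
\end{equation}
The map $(\Id-\Pi_t)B_t$ vanishes on $F$, so $|(\Id-\Pi_t)f_t|\le C\dist(\bar\delta_t,F)+C|z_t||\bar\delta_t|$. Since $a_t(x)\in F_x$, (B2) gives
\[
 \E\int_0^T\dist(\bar\delta_t,F)\,dt\le\frac1N\sum_{i\in S}\E\int_0^T\dist(b^i_t,F_{X^i_t})\,dt\le\frac\theta\kappa\Reg_S .
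\]
In view of Proposition \ref{size} and \eqref{coerc}, the last two terms of \eqref{split} contribute $O(\epsilon+\theta\Reg_S)$.

For the first term we use the identity
\[
 d(\Lambda_tY_t)=K_t\,d\mathcal I_t-K_tK_t^*Y_t\,dt=K_t(\varphi_t+f_t)\,dt+K_t\,dM_t .
\]
It shows that $\E\int_0^TK_t(\varphi_t+f_t)\,dt=\eta\,\E Y_T=\eta\,\E Y^f_T$. By Lemma \ref{hardy} i) the norm of this vector is at most
\[
 \sqrt\eta\,\|f\|\le C\theta\sqrt\eta\,\big(\sqrt{R_S}+\sqrt\epsilon\big).
\]
It remains to note that $\theta\sqrt\eta\le N^{-1/2}\le\sqrt\epsilon$.
\end{proof}

\section{Mean Field Limits as Strong $\epsilon$-Nash Equilibria}

We call $\Gamma$ an \emph{$m$-strong $\epsilon$-Nash equilibrium} if $\Delta_m(\Gamma)\le\epsilon$. Then no coalition of at most $m$ players can raise the payoff of each member by more than $\epsilon$, even with side payments. We first examine the uncorrected profile, then bound from below what any profile can achieve, and finally show that $\Gamma^\eta$ attains this order. The lower bounds use the following assumption.

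\hyp{C}
All components of $\rho_0$ are positive, $\hat u_t(x)$ lies in the interior of $U$ for all $t$ and $x$, and $W$ does not vanish identically. The initial states satisfy $|\mu_0-\rho_0|\le k_1N^{-1/2}$ with a constant $k_1$.
\medskip

Under Hypothesis C, (B1) and \eqref{quad} hold with $F_x=\RR^d$ and some $\kappa>0$. Positive rational probability vectors span $\RR^k$. We can therefore fix such a vector $\pi$ for which
\[
 w_t:=W_t^*\pi\in(\RR^d)^k
\]
does not vanish identically.

The lower bounds concern $C_0\sqrt N\le m\le N$ with $C_0$ large, so $N\ge C_0^2$ is large too. Let $\theta_1$ be the smaller of $\frac14\min_x\rho_0(x)$ and the constant $\theta_0$ of Remark \ref{mfrem}. Since $\Delta_m$ increases with $m$, we may assume in their proofs that $m\le\theta_1N$. This affects only the constants. Choose an integer $s\in[m/2,m]$ such that $s\pi$ has integer components. Every state initially holds at least $2\theta_1N$ players. Hence
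\begin{equation}\label{family}
 \text{there are at least $\theta_1N/s$ disjoint coalitions with $|S|=s$ and $\pi_S=\pi$.}
\end{equation}
Each player makes no jump with probability at least $e^{-CT}$. So there is $c_0>0$ such that, for these coalitions and every profile,
\begin{equation}\label{occ}
 \E\mu^S_t(x)\ge2c_0\qquad\text{for all }t,x .
\end{equation}

\begin{proposition}\label{plain}
The uncorrected profile has the following properties.
\begin{itemize}
\item[i)] For $1\le m\le N$ we have $\Delta_m(\Gmf)\le C(N^{-1}+|z_0|^2+m^2/N^2)$.
\item[ii)] Under Hypothesis C there is $C_0$ such that $\Delta_m(\Gmf)\ge cm^2/N^2$ for $C_0\sqrt N\le m\le N$.
\end{itemize}
\end{proposition}

\begin{proof}
We use Remark \ref{mfrem} with $\epsilon=|z_0|^2+1/N$. Let $\theta\le\theta_0$. Without a deviation all $b^i$ vanish, and $V_S=v_S+O(\epsilon)$.

i) After a deviation $\|\bar b\|\le\theta\sqrt{R_S}$, so
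\[
 V_S-v_S\le-\gamma R_S+C\big(\theta\sqrt{R_S}+\epsilon+\sqrt{\epsilon R_S}+\theta R_S\big).
\]
For $\theta$ below a small constant this is at most $C(\epsilon+\theta^2)$. For larger $\theta$ the claim holds because the payoffs are bounded.

ii) Take $S$ from \eqref{family} and let its members use $b^i_t=\lambda w_t(X^i_{t-})$ with a small $\lambda>0$. By \eqref{occ},
\[
 \pi^*\E\int_0^TW_t\bar b_t\,dt=\theta\lambda\int_0^T\sum_x\E\mu^S_t(x)\,|w_t(x)|^2dt\ge c\theta\lambda .
\]
By \eqref{quad}, $R_S+\Reg_S\le C\lambda^2$. The gain is thus at least $c\theta\lambda-C\lambda^2-C/N$. Take $\lambda$ to be a small multiple of $\theta$ and then $C_0$ large.
\end{proof}

\begin{theorem}\label{lower}
Under Hypotheses A and C there are $c,C_0>0$ such that every profile $\Gamma$ satisfies
\[
 \Delta_m(\Gamma)+R(\Gamma)\ge\frac cN\log\frac{m^2}N,\qquad C_0\sqrt N\le m\le N .
\]
\end{theorem}

\begin{proof}
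Let $\PP$ be the law under $\Gamma$ and put $\Theta=\Delta_m(\Gamma)+R(\Gamma)+1/N$, so that $\sigma^2\le C\Theta$. Let $\Xi=s^2/N$, which is large when $C_0$ is. We may assume
\begin{equation}\label{small}
 \Theta\le N^{-1}\log(4\Xi),
\end{equation}
since otherwise the claim holds. We shall deduce that $R(\Gamma)\ge cN^{-1}\log\Xi$.

\emph{Step 1: coalitions and time scales.}
The coalitions in \eqref{family} satisfy $\sum_SsR_S\le NR(\Gamma)$. Hence at least half of them have $R_S\le C\Theta$. They form a family $\mathcal S$ with $|\mathcal S|\ge cN/s$.

Let $\tau_j=2^{-j}\int_0^T|w_t|^2dt$, and choose $0=t_0<t_1<\dots$ with $\int_{t_j}^T|w_t|^2dt=\tau_j$. For $j\ge1$,
\[
 \int_{t_{j-1}}^{t_j}|w_t|^2dt=\tau_j,\qquad\int_{t_{j-1}}^T|w_t|^2dt=2\tau_j .
\]
The set $\mathcal J=\{j\ge1:\tau_j\ge\Xi^{-1/2}\}$ has at least $c\log\Xi$ elements. Fix $S\in\mathcal S$ and $j\in\mathcal J$, write $\tau=\tau_j$, and put
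\[
 \lambda=c_1\min\{\theta,(s\tau)^{-1/2}\},\qquad\omega=\lambda\sqrt{s\tau}.
\]
The small constant $c_1\le1$ is chosen below, and the constants $C$ in Steps 2 and 3 do not depend on it. Since $s\tau\ge\sqrt N$ and $\Xi\le N$,
\begin{equation}\label{scales}
 \lambda\le\omega\le c_1,\qquad
 \theta\lambda\tau=\frac{c_1}N\min\{\Xi\tau,\sqrt{s\tau}\}\ge\frac{c_1\Xi^{1/4}}N .
\end{equation}

\emph{Step 2: a deviation with bounded density.}
For $i\in S$ consider the increment
\[
 \tilde\delta^i_t=\lambda\,w_t(X^i_{t-})\,\mathbf 1_{\{t_{j-1}<t\le t_j\}}\,\mathbf 1_{\{|b^i_t|\le\kappa/2\}}
\]
of the strategy $u^i$. It is admissible for small $c_1$. If $|b^i_t|\le\kappa/2$, the ball of radius $\kappa/2$ around $u^i_t$ lies in $U$. The rates are affine and non-negative on $U$, so then $\nu_{xy}(t,\mu_{t-},u^i_t)\ge\frac\kappa2|\beta_{xy}(t,\mu_{t-})|$. The increment therefore multiplies the intensities by factors $1+\vartheta^{i,xy}_t$ with $|\vartheta^{i,xy}_t|\le2|\tilde\delta^i_t|/\kappa$.

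Let $\tilde L$ be the corresponding pathwise solution of \eqref{gir}. For a constant $H$ let
\[
 \varsigma=\inf\{t\le T:|\tilde L_t-1|>H\omega\},\qquad\inf\emptyset=\infty .
\]
Let $\Gamma'$ be the profile in which each $i\in S$ adds $\delta^i_t=\tilde\delta^i_t\mathbf 1_{\{t\le\varsigma\}}$ to $u^i_t$. Its density process is $L_t=\tilde L_{t\wedge\varsigma}$. If $Hc_1\le1$, then $L_{t-}\le2$ for $t\le\varsigma$, and so
\begin{equation}\label{chi}
 \E(L_T-1)^2\le C_1s\lambda^2\tau=C_1\omega^2
\end{equation}
with $C_1$ independent of $H$. Thus $\PP(\varsigma\le T)\le C_1/H^2$. Fix $H$ so that $C_1/H^2\le c_0$. The jumps of $L$ are at most $C\lambda\le C\omega$ in size. For small $c_1$ we conclude that
\begin{equation}\label{bdd}
 |L_T-1|\le C\omega\le\tfrac12 .
\end{equation}

\emph{Step 3: the gain.}
Apply Proposition \ref{expand} to $\Gamma$ and to $\Gamma'$. The processes $\xi^S$ and $z$ are the same path functionals in both cases, while $\bar b$ is replaced by $\bar b+\bar\delta$. By \eqref{bdd} and \eqref{quad}, the quantities $\sigma^2$, $R_S$ and $\Reg_S$ are $O(\Theta+\lambda^2\tau)$ for both profiles. Hence
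\begin{equation}\label{gain}
\begin{split}
 \Delta_m(\Gamma)\ge{}&\E\Big[L_T\int_0^Tw_t\cdot\bar\delta_t\,dt\Big]+\int_0^Tw_t\cdot\E[(L_T-1)\bar b_t]\,dt\\
 &+\E\big[(L_T-1)\langle\xi^S,z\rangle\big]-C(\Theta+\lambda^2\tau).
\end{split}
\end{equation}
In the first term $w_t\cdot\bar\delta_t\ge0$ and $L_T\ge\frac12$. We remove the indicator of $\{|b^i_t|\le\kappa/2\}$ by Chebyshev's inequality and use \eqref{occ}. This bounds the term from below by
\[
 \frac{\theta\lambda}2\Big(\int_{t_{j-1}}^{t_j}\sum_x|w_t(x)|^2\,\E\big[\mu^S_t(x)\mathbf 1_{\{\varsigma>T\}}\big]dt-CR_S\Big)\ge\frac{c_0}2\theta\lambda\tau-C\Theta .
\]
By \eqref{bdd} and Lemmas \ref{pop} and \ref{coal}, the absolute value of the third term is at most
\[
 C\omega\big(s^{-1/2}+\sqrt\Theta\big)\sqrt\Theta\le C(\lambda^2\tau+\Theta).
\]
For the second term put
\[
 \psi_{S,j}=\frac{L_T-1}\omega,\qquad\chi_{S,j}=\Big(\int_0^T\big|\E[\psi_{S,j}\bar b_t]\big|^2dt\Big)^{1/2}.
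\]
The martingale $L$ equals $1$ up to time $t_{j-1}$, so $\E[\psi_{S,j}\bar b_t]=0$ for $t\le t_{j-1}$. The absolute value of the second term is therefore at most $\omega\sqrt{2\tau}\,\chi_{S,j}$. Since $\Delta_m(\Gamma)\le\Theta$, \eqref{gain} gives
\[
 \lambda\tau\sqrt{2s}\,\chi_{S,j}\ge\frac{c_0}2\theta\lambda\tau-C\lambda^2\tau-C\Theta .
\]
Choose $c_1$ so small that $C\lambda\le c_0\theta/8$. By \eqref{small} and \eqref{scales} we can then choose $C_0$ so large that $C\Theta\le c_0\theta\lambda\tau/8$. It follows that
\[
 \chi_{S,j}^2\ge\frac{c\,\theta^2}s=\frac{cs}{N^2}\qquad\text{for all }S\in\mathcal S,\ j\in\mathcal J .
\]

\emph{Step 4: summation.}
The martingale $L-1$ belonging to $(S,j)$ is bounded, has finite variation, and jumps only when a member of $S$ jumps during $(t_{j-1},t_j]$. Hence the variables $\psi_{S,j}$ are pairwise orthogonal in $L^2(\PP)$. By \eqref{chi} their second moments are at most $C_1$. Bessel's inequality, applied to each component of $\bar b_t$, yields
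\[
 C_1R(\Gamma)\ge C_1\|\bar b\|^2\ge\sum_{S\in\mathcal S}\sum_{j\in\mathcal J}\chi_{S,j}^2\ge c\,\frac Ns\cdot\log\Xi\cdot\frac s{N^2}=\frac{c\log\Xi}N .
\]
Since $\Xi\ge m^2/(4N)$, the theorem follows.
\end{proof}

For monotone games the term $R(\Gamma)$ can be removed. We adapt the uniqueness argument of Lasry and Lions \cite{LL} to profiles with memory.

\hyp{D}
The rates do not depend on $p$, and each $\nu_{xy}$ is either identically zero or positive on $[0,T]\times U$. The reward has the form $J=J_0(t,x,u)+J_1(t,x,p)$, and for all $t$ and $p,p'\in\Sigma$,
\[
 (p-p')\cdot\big(J_1(t,\cdot,p)-J_1(t,\cdot,p')\big)\le0,\qquad(p-p')\cdot\big(G(\cdot,p)-G(\cdot,p')\big)\le0 .
\]

\begin{lemma}\label{mono}
Under Hypotheses A and D every profile satisfies
\[
 R(\Gamma)\le C\big(\Delta_1(\Gamma)+N^{-1}+|z_0|^2\big).
\]
\end{lemma}

\begin{proof}
Put $\Psi_t=J_1(t,\cdot,\mu_t)-J_1(t,\cdot,\rho_t)$ for $t<T$ and $\Psi_T=G(\cdot,\mu_T)-G(\cdot,\rho_T)$. Then $|\Psi_t|\le C|z_t|$ and $z_t\cdot\Psi_t\le0$. Let $\mathfrak m$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$.

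Let $L^i$ be the density process \eqref{gir} which arises when player $i$ alone switches to $\hat u_t(X^i_{t-})$. The non-zero rates are bounded below, so $\E(L^i_T)^2\le C$. Put $\tilde\mu_t=N^{-1}\sum_iL^i_te_{X^i_t}$. Apply \eqref{dynkin} before and after each switch and average over $i$. This gives
\begin{align*}
 \gamma R(\Gamma)&\le\Delta_1(\Gamma)+\int\E\big[(\mu_t-\tilde\mu_t)\cdot\Psi_t\big]\,\mathfrak m(dt)\\
 &\le\Delta_1(\Gamma)+\int\E\big[(\rho_t-\tilde\mu_t)\cdot\Psi_t\big]\,\mathfrak m(dt).
\end{align*}
After her switch, player $i$ jumps with the rates of $Q(t,\rho_t)$. For fixed $t$ the process $r\mapsto L^i_rP_{r,t}^*e_{X^i_r}$ is therefore a martingale on $[0,t]$ under the original law. It has finite variation and bounded second moments, and it jumps only when player $i$ does. These martingales are thus orthogonal. Their average equals $\tilde\mu_t$ at $r=t$ and $\rho_t+P_{0,t}^*z_0$ at $r=0$. Hence $\E|\tilde\mu_t-\rho_t|^2\le C(N^{-1}+|z_0|^2)$, and Lemma \ref{pop} gives
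\[
 \gamma R(\Gamma)\le\Delta_1(\Gamma)+C\sigma\,(N^{-1}+|z_0|^2)^{1/2}.
\]
As $\sigma^2\le N^{-1}+|z_0|^2+R(\Gamma)$, Young's inequality proves the lemma.
\end{proof}

We now come to the main result.

\begin{theorem}\label{main}
Let Hypothesis A hold, and let $(\rho,v,\hat u)$ be a mean field equilibrium satisfying Hypothesis B. There are constants $\theta_0,C>0$ with the following properties.
\begin{itemize}
\item[i)] For all $N$, all initial states and all $1\le m\le\theta_0N$, the profile $\Gamma^\eta$ with $\eta=N/m^2$ satisfies
\[
 \Delta_m(\Gamma^\eta)+R(\Gamma^\eta)+\sup_t\E|\mu_t-\rho_t|^2\le\frac CN\log\Big(2+\frac{m^2}N\Big)+C|\mu_0-\rho_0|^2 .
\]
If $W\equiv0$, then $\Gamma^\eta=\Gmf$ and the logarithm can be omitted.
\item[ii)] If Hypotheses C and D hold as well, there are $c,C',C_0>0$ such that
\[
 \frac cN\log\frac{m^2}N\le\inf_\Gamma\Delta_m(\Gamma)\le\frac{C'}N\log\frac{m^2}N,\qquad C_0\sqrt N\le m\le\theta_0N,
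\]
where the infimum is taken over all profiles.
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $\epsilon=|z_0|^2+\ell/N$ as in Section 5, and let $|S|\le m$. Then $\eta\le N/s^2$. By Propositions \ref{cov} and \ref{cancel} and by \eqref{coerc}, every joint strategy of $S$ yields
\begin{equation}\label{final}
 \big|V_S-v_S+\Reg_S\big|\le C\big(\epsilon+\sqrt{\epsilon\Reg_S}+\theta\Reg_S\big).
\end{equation}
Decrease $\theta_0$ so that $C\theta_0\le\frac12$. Young's inequality then gives
\[
 V_S(\Gamma^\eta_{-S},u^S)\le v_S+C\epsilon\qquad\text{for every }u^S .
\]
If nobody deviates, then $\bar\delta=0$ and $b^i_t=a_t(X^i_{t-})$. By \eqref{loop}, $\|b^i\|^2\le C\ell/N$ for every $i$. Thus $R(\Gamma^\eta)\le C\epsilon$, and $\Reg_S\le C\epsilon$ by \eqref{quad}. Now \eqref{final} shows that $V_S(\Gamma^\eta)\ge v_S-C\epsilon$. Therefore $\Delta_m(\Gamma^\eta)\le C\epsilon$. Lemma \ref{pop} gives $\sup_t\E|z_t|^2\le C\epsilon$. Finally $\ell\le C\log(2+m^2/N)$. If $W\equiv0$, then $K\equiv0$, $a\equiv0$ and $\ell=1$.

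ii) The upper bound follows from i). For any profile, Theorem \ref{lower}, Lemma \ref{mono} and $\Delta_1\le\Delta_m$ give
\[
 \frac cN\log\frac{m^2}N\le\Delta_m(\Gamma)+R(\Gamma)\le C\Delta_m(\Gamma)+\frac CN .
\]
The last term is absorbed by increasing $C_0$.
\end{proof}

\begin{remark}
Taking $m=\lfloor\theta_0N\rfloor$ gives one profile whose error is $O(N^{-1}\log N+|z_0|^2)$ for all coalition sizes up to $\theta_0N$. If the initial states are independent with law $\rho_0$, part i) applies conditionally on them, and $\E|z_0|^2\le1/N$.
\end{remark}

\begin{remark}
Hypotheses A--D are compatible. Take $k=2$, $U=[\frac12,\frac32]$, $\nu_{12}=\nu_{21}=u$, $J=2u-u^2$, $G(x,p)=p(2)$ and $\mu_0=\rho_0=(\frac12,\frac12)$. Then $\hat u\equiv1$, and both components of $W_Tb$ equal $b(1)-b(2)$.

The same game shows that $\theta_0$ cannot in general be close to $1$. By Lemmas \ref{mono} and \ref{pop}, profiles with $\Delta_1\to0$ pay each player at most $T+\frac12+o(1)$. Let a coalition of $\theta N$ players, initially divided equally between the states, play $1+\lambda$ in state $1$ and $1-\lambda$ in state $2$. Whatever the others do, it receives at least $T(1-\lambda^2)+\frac\theta2\big(1+\lambda(1-e^{-2T})\big)$ per member. This exceeds $T+\frac12$ for small $\lambda$ and $\theta$ near $1$.
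\end{remark}

\begin{remark}
Hypothesis B cannot simply be dropped. Take $k=2$, $U=[0,1]$, $\nu_{12}=u$, $\nu_{21}=0$, $J=-u^2$, $G(x,p)=p(2)$ and $\mu_0=\rho_0=(\frac12,\frac12)$. Then $\hat u\equiv0$, and profiles with $R\to0$ pay each player at most $\frac12+o(1)$. A coalition of $\theta N\le N/2$ players who start in state $1$ and play $u=\lambda$ receives at least $\frac12+\theta(1-e^{-\lambda T})-\lambda^2T$ per member, since the others cannot lower $\mu_T(2)$. With $\lambda$ a small multiple of $\theta$, its gain is at least $c\theta^2-o(1)$.
\end{remark}

\end{document}
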